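# Near-Optimal Bayesian Despeckling of Reversible Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a one-dimensional signal from a single look corrupted by multiplicative Gaussian (speckle) noise. The signal has bounded dynamic range and is a function of a stationary reversible Markov chain, with no assumption on the number of states or on mixing. We prove that the jump-penalized form of the BD-QMAP despeckler of Zafari and Jalali, applied separately to the even and odd samples, has mean squared error at most $C(\log^2 n\cdot\mathrm{MMSE}+n^{-1}\log n)$ for every such source and every length $n\ge3$. The despeckler knows only the range of the signal, whereas MMSE is the error of the Bayes estimator that knows the source. The exponent 2 is optimal: no source-independent despeckler can replace $\log^2n$ by $o(\log^2n/(\log\log n)^4)$. The main step is a lower bound on the MMSE of these sources, which also shows that it equals the mutual information rate up to a squared logarithm.

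## 1 Introduction

### 1.1 Problem statement

In single-look despeckling, a stationary source $\mathbf X=(X_i)_{i\in\mathbb Z}$ is observed as

$$Y_i=X_iW_i,$$

where the $W_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathbf X$. We assume that the source is bounded above and away from zero, and rescale it so that $X_i\in[\gamma,1]$ with $0<\gamma<1$. The smallest achievable errors, from $n$ observations and from the whole two-sided record, are

$$\mathrm{mmse}_n=\frac1n\,\mathrm E\|X^n-\mathrm E[X^n|Y^n]\|^2,\qquad m=\mathrm E\big(X_0-\mathrm E[X_0|Y_{-\infty}^{\infty}]\big)^2\le \mathrm{mmse}_n .$$

These conditional means depend on the source distribution and are generally hard to compute. Zafari and Jalali [1] asked for an efficient despeckler with theoretical guarantees over a broad class of sources, and proposed BD-QMAP. We consider a quantitative form of their question.

**Question.** Can one efficient despeckler nearly match $\mathrm{mmse}_n$ for every individual source in a broad class, at every length $n$?

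We answer it for *reversible sources*. These are the processes $X_i=f(S_i)$, where $(S_i)$ is a stationary reversible Markov chain on a standard Borel space and $f$ is a measurable map into $[\gamma,1]$.

The class contains the memoryless and piecewise constant models of [1]. It also contains every first-order Markov source whose law does not depend on the scanning direction, as well as functions of sampled reversible diffusions and of random walks on undirected graphs. It is closed under mixtures and under pointwise functions of independent members. The hidden chain may have any number of states and time scales, so its law cannot in general be learned from $n$ samples.

### 1.2 Related work

The analysis in [1] concerns a piecewise constant Markov source. It bounds the error of BD-QMAP from below by comparison with an estimator that is told the jump locations, and it gives no upper bound. The underlying Q-MAP denoiser was analyzed in [2] for memoryless and certain Markov sources, in the limit of vanishing additive noise. Single-look speckle has no such limit. Minimax rates under speckle are known for smoothness classes [3, 4], but they describe only the hardest signal in a class.

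Oracle inequalities compare an estimator with the best approximation of the signal from a fixed family. See [5] for wavelets and [6] for the theory of jump penalties. Our Lemma 1 is a standard result of this type. Such results leave open whether an estimator that knows the source can do far better than the family allows.

Universal denoisers [7, 8] approach the Bayes risk of a fixed source as $n\to\infty$, but not uniformly over sources. Sharp adaptive results for two-state Gaussian hidden Markov models appear in [9]. In the Gaussian channel, mutual information is an integral of the MMSE over smaller signal-to-noise ratios [10]. This bounds the MMSE at a given ratio from above, while we need a bound from below.

Several of our tools are adapted from elsewhere. Lemma 2 is the usual mixture bound on mutual information [11]. Lemma 3 starts from the entropy identity for random walks of Kaimanovich and Vershik [12]. Testing a signal against its translate goes back to Ziv and Zakai [13]. The Cauchy–Schwarz step in Lemma 6 is an instance of reflection positivity [14].

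### 1.3 Our contributions

We prove three results for reversible sources with values in $[\gamma,1]$.

1. Jump-penalized BD-QMAP, run on the even and odd samples, is within a factor $C\log^2n$ of the Bayes error, up to an additive $C\log n/n$ (Theorem 1). It uses no training data.
2. The Bayes error is determined, up to logarithmic factors, by how well the clean even and odd subsequences are approximated by step functions (Theorem 2). It is also determined in this sense by the mutual information rate (Corollary 1).
3. Every despeckler that does not know the source loses a factor $c\log^2n/(\log\log n)^4$ on some finite-state reversible source (Theorem 3).

The worst-case price of not knowing a reversible source is therefore $(\log n)^{2+o(1)}$, and BD-QMAP attains this exponent.

### 1.4 Notations and definitions

Logarithms are natural and $n\ge3$. Positive constants $c,C$ depend only on $\gamma$ unless stated otherwise. For integers $a\le b$, the *sites* of the interval $[a,b]$ are its integer points, and its *edges* are its subintervals $[i,i+1]$. We write $S_I=(S_i)_{i\in I}$.

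Let $Q_x=\mathcal N(0,x^2)$, and for a vector $x$ let $Q_x$ be the corresponding product measure. For vectors with entries in $[\gamma,1]$, direct computation gives

$$c_0\|x-u\|^2\le D(Q_x\|Q_u)\le C_0\|x-u\|^2,\qquad \int\!\sqrt{dQ_x\,dQ_u}\le e^{-\|x-u\|^2/4}.\tag{1}$$

The channel is memoryless, so $I(X^N;Y^N)$ is subadditive in $N$. The mutual information rate is

$$\bar I=\lim_N \frac1N I(X^N;Y^N)=\inf_N\frac1N I(X^N;Y^N).$$

Given a signal $x$ and an interval $I$, let $\operatorname{osc}(I)$ be the minimum of $\sum_{i\in I}(x_i-g_i)^2$ over 2-periodic sequences $g$ with values in $[\gamma,1]$. Define the approximation cost

$$\Phi_n(x)=\min_{\mathcal P}\sum_{I\in\mathcal P}\big(\operatorname{osc}(I)+\log n\big),$$

where $\mathcal P$ ranges over partitions of the sites of $[1,n]$ into intervals. We abbreviate $\Phi_n(X^n)$ to $\Phi_n$.

### 1.5 Paper organization

Section 2 defines the despeckler. Section 3 states the results, and Section 4 proves them. Section 5 concludes.

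## 2 BD-QMAP without knowledge of the source

For the piecewise constant source, the regularizer of BD-QMAP reduces to the number of jumps $N_J(u)=|\{i:u_i\neq u_{i+1}\}|$ [1, Section 3.2]. We use this form, with unquantized values. Given observations $y^{n'}$, it returns

$$\hat u\in\operatorname*{arg\,min}_{u\in[\gamma,1]^{n'}}\ \sum_{i=1}^{n'}\Big(\log u_i^2+\frac{y_i^2}{u_i^2}\Big)+\lambda N_J(u).\tag{2}$$

On each constant piece, the optimal value is the root mean square of the observations, clipped to $[\gamma,1]$. Dynamic programming over the last jump therefore solves (2) exactly in quadratic time.

Throughout, $\lambda=C_*\log n$, where $C_*=C_*(\gamma)$ is a sufficiently large constant. We let $\hat X^n$ be the result of applying (2) separately to the odd and the even samples of $Y^n$.

**Remark 1.** The split is needed because a reversible chain can alternate deterministically between two values. Theorem 1 gives a condition under which it can be omitted. Our guarantees also hold when (2) is restricted to a grid of mesh at most $n^{-1/2}$, as in the Viterbi implementation of [1], because rounding the comparison sequence in Lemma 1 costs $O(1)$.

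## 3 Analysis of BD-QMAP for reversible sources

### 3.1 Comparison with the Bayes estimator

**Theorem 1.** *For every reversible source with values in $[\gamma,1]$ and every $n\ge3$,*

$$\frac1n\,\mathrm E\|\hat X^n-X^n\|^2\le C\Big(m\log^2n+\frac{\log n}{n}\Big)\le C\Big(\mathrm{mmse}_n\log^2n+\frac{\log n}{n}\Big).$$

*If in addition $\mathrm E(X_1-X_0)^2\le \mathrm E(X_2-X_0)^2$, the same bound holds for (2) applied directly to $Y^n$.*

The additional condition holds whenever the transition operator is positive semidefinite, as it is for both models of [1]. Thus a regularizer derived from one particular source is nearly optimal for all reversible sources, including those whose paths have no constant pieces.

### 3.2 The fundamental limit

Theorem 1 rests on the following lower bound for the Bayes error $m$.

**Theorem 2.** *For every reversible source with values in $[\gamma,1]$ and every $n\ge 3$,*

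$$c\,nm\le \mathrm E\,\Phi_n\le C\big(nm\log^2n+\log n\big).$$

The second inequality is the substantial one. A natural approach is to reveal the hidden states at the ends of an interval, but this can give away too much. For a random walk on a graph of large degree and girth, the endpoints of a short path almost always determine the path. We instead show that in many places the observations cannot exclude that the chain briefly retraced its steps. The timing of the signal between two such places is then uncertain.

**Corollary 1.** *For every reversible source with values in $[\gamma,1]$,*

$$m\le \mathrm E\operatorname{Var}(X_0|Y_{-\infty}^{-1})\le C\bar I\le C'\,m\log^2(e/m),$$

*where the last expression is $0$ if $m=0$. Moreover, $m=0$ if and only if $X_2=X_0$ almost surely.*

In particular, observing the whole record improves on one-step prediction by at most a squared logarithm.

### 3.3 The price of not knowing the source

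**Theorem 3.** *Fix $A\ge0$. There is $c=c(\gamma,A)>0$ such that the following holds for all sufficiently large $n$. For every estimator $\check X^n=\check X^n(Y^n)$, there is a finite-state reversible source with values in $[\gamma,1]$ for which*

$$\frac1n\,\mathrm E\|\check X^n-X^n\|^2\ge c\,\frac{\log^2n}{(\log\log n)^4}\Big(\mathrm{mmse}_n+\frac{\log^An}{n}\Big).$$

So the exponent 2 in Theorem 1 cannot be lowered by any algorithm, even if the additive term is enlarged by a power of $\log n$.

**Remark 2.** Reversibility cannot be dropped. Let the chain rotate deterministically around a cycle of $n$ states, labeled by independent fair choices from $\{\gamma,1\}$. Averaged over the labels, any fixed estimator has error at least $c$ per sample. An estimator that knows the labels only has to identify one of $n$ rotations, and by (1) its average error is exponentially small in $n$.

## 4 Proofs

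We first record two standard bounds. Neither uses reversibility.

**Lemma 1.** *Let $x\in[\gamma,1]^{n'}$ be fixed, with $n'\le n$, and let $\hat u$ solve (2) for observations with law $Q_x$. With probability at least $1-n^{-2}$,*

$$\|\hat u-x\|^2\le C\min_{g\in[\gamma,1]^{n'}}\big(\|g-x\|^2+(N_J(g)+1)\log n\big).$$

*Consequently $\mathrm E[\|\hat X^n-X^n\|^{2j}\,|\,X^n]\le C\Phi_n^j$ for $j=1,2$.*

*Proof.* Put $\zeta_i=Y_i^2-x_i^2$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ every interval $I$ satisfies $|\sum_{I}\zeta_i|\le C(\sqrt{|I|\log n}+\log n)$. Optimality of $\hat u$ gives

$$2D(Q_x\|Q_{\hat u})+\lambda N_J(\hat u)\le 2D(Q_x\|Q_g)+\lambda N_J(g)+\sum_i\zeta_i(g_i^{-2}-\hat u_i^{-2}).$$

The sequence $g^{-2}-\hat u^{-2}$ is bounded and has at most $p=N_J(\hat u)+N_J(g)+1$ constant pieces. The last sum is therefore at most

$$C\|\hat u-g\|\sqrt{p\log n}+Cp\log n\le c_0\|\hat u-x\|^2+C\|g-x\|^2+C'p\log n .$$

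Take $C_*\ge C'$ and apply (1). For the last assertion, restrict an approximation attaining $\Phi_n$ to each parity class, and note that the squared error never exceeds $n$. ∎

**Lemma 2.** *There is $C_1=C_1(\gamma)\ge1$ such that $n\bar I\le I(X^n;Y^n)\le C_1\mathrm E\,\Phi_n$.*

*Proof.* Take a uniform grid of $n+1$ points in $[\gamma,1]$. At most $n^{4p}$ grid-valued sequences $g$ consist of $p$ pieces that are each 2-periodic. Give each of them the weight $\pi_g=n^{-5p}$. The total weight is at most one, so

$$I(X^n;Y^n)\le \mathrm E\,D\Big(Q_{X^n}\Big\|\sum_g\pi_gQ_g\Big)\le \mathrm E\min_g\big(C_0\|X^n-g\|^2+\log(1/\pi_g)\big).$$

Now round an approximation attaining $\Phi_n$ to the grid. ∎

### 4.1 Proof of Theorem 2

The first inequality follows from Lemma 1, since $nm\le \mathrm E\|\hat X^n-X^n\|^2$. We prove the second in six steps.

#### Step 1: Intervals on which the chain can retrace its steps

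Set $\kappa=\max(45C_0,8C_1)$. For $\varepsilon\in(0,1)$ let

$$\psi(p)=\min\Big\{1,\ \varepsilon+\frac{\kappa+1}{\log(1/p)}\Big\},\qquad\psi(0)=\varepsilon,\quad\psi(1)=1 .$$

This function is nondecreasing and satisfies $\psi(p)\ge p$. Fix $\varepsilon=\varepsilon(\gamma)$ so small that $\psi(\psi(\psi(\varepsilon)))<1/2$.

For probability measures, write $\mu\preceq\mu'$ if either $\mathrm{TV}(\mu,\mu')\le\varepsilon$ or $D(\mu\|\mu')\le\kappa$. This relation is preserved by taking products with a common factor. By the data processing inequality, it implies

$$\mu(F)\le\psi(\mu'(F))\quad\text{for every event }F.\tag{3}$$

Let $\nu_s$ be the law of $(Y_1,Y_2,\dots)$ given $S_0=s$. By reversibility, it is also the law of $(Y_{-1},Y_{-2},\dots)$ given $S_0=s$. Call an interval $[i,j]$ with $i<j$ *foldable* if

$$Q_{(X_{i+1},\dots,X_j)}\otimes\nu_{S_j}\preceq\nu_{S_i}\quad\text{and}\quad Q_{(X_{j-1},\dots,X_i)}\otimes\nu_{S_i}\preceq\nu_{S_j}.\tag{4}$$

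Call it *free* if all its subintervals with at least one edge are foldable. Both properties depend only on $S_{[i,j]}$ and are invariant under reversing this path.

**Lemma 3.** *(a) An edge fails to be foldable with probability at most $2\bar I/\kappa$.*

*(b) As a function of $S_{[1,n]}$, one can mark edges of $[1,n]$ so that every subinterval without a marked edge is free, and the expected number of marks is at most $4n\bar I/\varepsilon^2$.*

*Proof.* Let $\iota=\mathrm E\,D(Q_{X_1}\otimes\nu_{S_1}\|\nu_{S_0})=I(S_1;Y_1^\infty|S_0)$. The chain rule, the Markov property and stationarity give

$$I(X^N;Y^N)\ge I(S_1^N;Y_1^N|S_0)=\sum_{j=1}^NI(S_j;Y_j^N|S_{j-1})=\sum_{l=1}^NI(S_1;Y_1^l|S_0).$$

The last summands increase to $\iota$, so $\iota\le\bar I$. Part (a) follows from Markov's inequality and reversibility.

For (b), let $\Pi_j=Q_{(X_2,\dots,X_j)}\otimes\nu_{S_j}$, the law of $Y_2^\infty$ given $S_1^j$. Put $\sigma_0=1$. Let $\sigma_{l+1}$ be the first $j\in(\sigma_l,n]$ with $\mathrm{TV}(\Pi_j,\Pi_{\sigma_l})>\varepsilon/2$, and mark the edge $[j-1,j]$. If there is no such $j$, put $\sigma_{l+1}=n$.

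The chain rule along these stopping times gives

$$\sum_l\mathrm E\,D(\Pi_{\sigma_{l+1}}\|\Pi_{\sigma_l})=I(S_2^n;Y_2^\infty|S_1)=(n-1)\iota .$$

By Pinsker's inequality each mark contributes at least $\varepsilon^2/2$, so the expected number of marks is at most $2n\bar I/\varepsilon^2$.

If $[i,j]$ contains no marked edge, then $\mathrm{TV}(\Pi_i,\Pi_j)\le\varepsilon$. Removing the common factor gives the first relation in (4). Repeat the construction for the reversed chain to obtain the second. ∎

#### Step 2: A local lower bound

Define the energy of a shift by $2t$ as

$$V_t[a,b]=\sum_{i=a}^{b-2t}(X_{i+2t}-X_i)^2 .$$

We use two elementary facts:

$$\sqrt{V_{t+u}(I)}\le\sqrt{V_t(I)}+\sqrt{V_u(I)},\qquad \operatorname{osc}[a,a+2t]\le2\max_{u\le t}V_u[a,a+2t].\tag{5}$$

The first is the triangle inequality. For the second, apply the identity $\sum_{i=1}^p(x_i-\bar x)^2=p^{-1}\sum_{i<j}(x_i-x_j)^2$ to each parity class.

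For $\tau\in\{1,2,4,\dots\}$, a *$\tau$-block* is an interval $[j\tau,(j+1)\tau]$. A *$\tau$-excursion* is the convex hull $I$ of two distinct free $\tau$-blocks with no free $\tau$-block between them. We regard an excursion as a pair $e=(I,\tau)$ and put

$$V^*(e)=\max_{t\le\tau}V_t(I),\qquad v(e)=\min\{V^*(e),1\}.$$

Whether a given pair is an excursion depends only on $S_I$.

Fix a Borel version $\xi_0(Y)$ of $\mathrm E[X_0|Y_{-\infty}^\infty]$, and let $\xi_i$ be its translates. The loss $\mathcal L(I)=\sum_{i\in I}(X_i-\xi_i(Y))^2$ satisfies $\mathrm E\,\mathcal L([1,n])=nm$.

**Lemma 4.** *Fix $e=(I,\tau)$. Almost surely on the event that $e$ is an excursion and $V_1(I)\le5$,*

$$\mathrm P\big(\mathcal L(I)\ge v(e)/4\ \big|\ S_I\big)\ge\varepsilon .$$

*Proof.* Condition on $S_I$, where $I=[a,b]$, and assume $v(e)>0$. Let $t\le\tau$ be the least integer with $V:=V_t(I)\ge v(e)$. If $t\ge2$, then (5) gives $V<4$. In all cases $V_u(I)\le5$ for every $u\le t$. Also $b-a\ge2t$, and both $[a,a+t]$ and $[b-t,b]$ are foldable.

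For a finite word $z$, let $\mu[z]$ be the law of a two-sided sequence made of three independent parts. The middle part starts at site $a$ and has law $Q_z$. The part to its left, read leftwards, has law $\nu_{S_a}$. The part to its right has law $\nu_{S_b}$. The conditional law of $Y$ is then $\mu=\mu[X_a,\dots,X_b]$.

Consider the following two words, both indexed by $[a,b+2t]$:

$$z^R=(X_a,\dots,X_b,\ X_{b-1},\dots,X_{b-t},\dots,X_b),$$
$$z^L=(X_a,\dots,X_{a+t},\dots,X_{a+1},\ X_a,\dots,X_b).$$

Foldability of $[b-t,b]$ gives

$$Q_{(X_{b-1},\dots,X_{b-t},\dots,X_b)}\otimes\nu_{S_b}\ \preceq\ Q_{(X_{b-1},\dots,X_{b-t})}\otimes\nu_{S_{b-t}}\ \preceq\ \nu_{S_b}.$$

So two steps of $\preceq$ lead from $\mu[z^R]$ to $\mu$. Likewise, two steps lead from $\mu[z^L]$ to the translate of $\mu$ by $2t$ sites to the right.

On $[a+2t,b]$, the squared distance between $z^L$ and $z^R$ equals $V$. The remaining differences compare sites that are symmetric about $j=a+t$ or $j=b-t$. For either center, (5) gives

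$$\sum_{u=1}^t(X_{j+u}-X_{j-u})^2\le2\operatorname{osc}[j-t,j+t]\le20 .$$

Thus $\|z^L-z^R\|^2\le45$, and $\mu[z^L]\preceq\mu[z^R]$ by (1) and the choice of $\kappa$.

Now define

$$F_R=\Big\{y:\sum_{i=a}^b(\xi_i(y)-X_i)^2\ge \tfrac V4\Big\},\qquad F_L=\Big\{y:\sum_{i=a}^b(\xi_{i+2t}(y)-X_i)^2\ge \tfrac V4\Big\}.$$

By the triangle inequality on $[a+2t,b]$, every $y$ lies in $F_R\cup F_L$. Suppose that $\mu(F_R)<\varepsilon$. The translate of $\mu$ gives $F_L$ the same probability. Hence (3) yields

$$\mu[z^L](F_L)\le\psi(\psi(\varepsilon))<\tfrac12,\qquad \mu[z^L](F_R)\le\psi(\psi(\psi(\varepsilon)))<\tfrac12,$$

which is a contradiction. ∎

#### Step 3: Adding the local bounds

We will choose excursions by inspecting the whole hidden path, whereas Lemma 4 permits conditioning only on $S_I$. The next lemma removes this restriction.

**Lemma 5.** *Let $\mathcal A$ be a family of excursions $(I,\tau)$ with $I\subset[1,n]$ and $V_1(I)\le5$, chosen as any measurable function of the hidden path. If each site lies in at most 8 members of $\mathcal A$, then*

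$$\mathrm E\sum_{e\in\mathcal A}v(e)\le Cnm .$$

*Proof.* For each deterministic pair $e=(I,\tau)$, let $p_e=\mathrm P(e\in\mathcal A|S_I)$. This vanishes unless $e$ is an excursion with $V_1(I)\le5$. Let $Z_e$ be the sum of $p_{e'}$ over all $e'=(I',\tau')$ with $\tau'\ge\tau$ and $I'\cap I\ne\emptyset$.

Suppose that $e=([a,b],\tau)$ is an excursion. Every excursion $e'$ with $\tau'\ge\tau$ begins and ends with a free $\tau$-block. So if $H=I\cap I'$ is nonempty, its left endpoint lies in $\{a,b-\tau,b\}$ and its right endpoint lies in $\{a,a+\tau,b\}$. There are at most nine possibilities for $H$.

By the Markov property,

$$\mathrm E[p_{e'}|S_I]=\mathrm P(e'\in\mathcal A|S_H).$$

For a fixed $H$, these probabilities sum to at most 8, because all the intervals $I'$ involved contain $H$. Hence $\mathrm E[Z_e|S_I]\le72$.

Combine Markov's inequality with Lemma 4. Whenever $p_e>0$, the events $\mathcal L(I)\ge v(e)/4$ and $Z_e\le144/\varepsilon$ hold together with conditional probability at least $\varepsilon/2$. Therefore

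$$\mathrm E\sum_{e\in\mathcal A}v(e)=\mathrm E\sum_ep_ev(e)\le\frac8\varepsilon\,\mathrm E\sum_ep_e\,\mathbf 1\{Z_e\le144/\varepsilon\}\,\mathcal L(I).$$

Fix a site $i$. Among the pairs with $i\in I$ and $Z_e\le144/\varepsilon$, take one with the smallest $\tau$. All these pairs are counted in its $Z_e$, so their weights $p_e$ sum to at most $144/\varepsilon$. The right side is thus at most $1152\,\varepsilon^{-2}nm$. ∎

#### Step 4: Bursts

Lemma 4 does not cover 1-excursions with $V_1>5$. We call these *bursts*.

**Lemma 6.** *The expected number of bursts in $[1,n]$ is at most $Cn\sqrt{m\bar I}$.*

*Proof.* Let $U_j$ be the event that, for some $a\le j-2$, the edge $[a,a+1]$ is foldable, no edge of $[a+1,j]$ is foldable, and

$$V_1[a,j-1]<1\le V_1[a,j].$$

This event depends only on the path up to time $j$. Each term of $V_1$ is at most one, so $V_1[a,j]<2$ on $U_j$.

Let $U_j'$ be the mirror image of $U_j$ about $j$, with right endpoint $b\ge j+2$. By reversibility, $U_0$ and $U_0'$ have the same conditional probability $u(S_0)$ given $S_0$. They are conditionally independent, so $\mathrm P(U_0\cap U_0')=\mathrm E\,u(S_0)^2$.

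On $U_j\cap U_j'$, the interval $[a,b]$ is a 1-excursion with $2\le V_1[a,b]<5$, and it determines $j$. Apply Lemma 5 to all 1-excursions in $[1,N]$ with $V_1\le5$, which cover each site at most three times. Dividing by $N$ and letting $N\to\infty$ gives

$$\mathrm E\,u(S_0)^2\le Cm .$$

In a burst $[a,b]$, take the least $j$ with $V_1[a,j]\ge1$. Then $V_1[a,j+2]<4$, so $j+2<b$. Thus $U_j$ holds and the edge $[j,j+1]$ is not foldable. Distinct bursts give distinct $j$.

Let $w(S_0)$ be the conditional probability, given $S_0$, that $[0,1]$ is not foldable. By Lemma 3(a), $\mathrm E\,w^2\le \mathrm E\,w\le2\bar I/\kappa$. The expected number of bursts is at most

$$n\,\mathrm E[u(S_0)w(S_0)]\le n\sqrt{\mathrm E\,u^2\ \mathrm E\,w^2}\le Cn\sqrt{m\bar I}.\qquad∎$$

#### Step 5: Approximation on an interval with few marks

This step is deterministic.

**Lemma 7.** *Let $G\subset[1,n]$ be an interval with at most $K$ marked edges, where $K\ge\log n$. Let $R(G)$ be the number of its edges that are not foldable. There is a family $\mathcal A_G$ of excursions in $G$, covering each site at most 7 times, such that*

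$$\operatorname{osc}(G)\le CK^2\sum_{e\in\mathcal A_G}V^*(e)+R(G).$$

*Proof.* We start with an estimate for a single excursion $e=([a,a+k\tau],\tau)$, where necessarily $k\ge2$. Let $g$ be the best 2-periodic fit on $[a,a+2\tau]$, extended periodically. For every set $J$ of at most $2\tau$ consecutive sites of the excursion,

$$\sum_{j\in J}(X_j-g_j)^2\le3kV^*(e).\tag{6}$$

To see this, write $X_j-g_j$ as its value at a site of $[a,a+2\tau-1]$ plus at most $k/2$ increments of $X$ at lag $2\tau$. Different sites of $J$ use different starting sites and different increments. Cauchy–Schwarz and (5) then bound the sum by $(k/2+1)(2V^*+V^*)$.

*Choice of excursions.* If $G$ has no foldable edge, then $\operatorname{osc}(G)\le R(G)$. Otherwise, consider the free blocks contained in $G$ that are maximal under inclusion. They are edge-disjoint. Fix a longest one, $B^*$.

Let $B_1$ be the leftmost maximal block, and let $B_{i+1}$ be the first one after $B_i$ that is at least as long as $B_i$. This sequence reaches $B^*=B_p$. Write $B_i=[a_i,a_i+\tau_i]$. For $i<p$,

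$$E_i=[a_i,\ a_{i+1}+\tau_i]$$

is a $\tau_i$-excursion. Let its length be $k_i\tau_i$ and its value of $V^*$ be $V_i^*$. Let $g^{(i)}$ be the fit used in (6).

Put $E_p=B^*$ and $k_p=2$, and let $g^{(p)}$ be the best 2-periodic fit on $B^*$. If $\tau_p\ge2$, then $B^*$ is a $(\tau_p/2)$-excursion, which defines $V_p^*$. If $\tau_p=1$, put $V_p^*=0$. In both cases $\operatorname{osc}(B^*)\le2V_p^*$.

*Total length.* Fix $\tau$. The intervals $[a_i,a_{i+1}]$ with $i<p$ and $\tau_i=\tau$ form one stretch, which contains no free $2\tau$-block. Every $2\tau$-block in it therefore has a marked edge. If the stretch has $K_\tau$ marks, its length is at most $2\tau(K_\tau+1)$. Since $k_i\le2(a_{i+1}-a_i)/\tau_i$, summing over the $O(\log n)$ values of $\tau$ gives

$$\sum_{i\le p}k_i\le CK,\qquad\text{and hence}\qquad a_{i+1}-a_1\le CK\tau_i\quad(i<p).\tag{7}$$

*Joining the fits.* Put $h_i=\sqrt{k_iV_i^*}$. By (6) and (7), the Euclidean norm of $X-g^{(i)}$ on $E_i$ is at most $C\sqrt K\,h_i$.

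The interval $[a_{i+1},a_{i+1}+\tau_i]$ lies in both $E_i$ and $E_{i+1}$, and it has at least $\tau_i/2$ sites of each parity. Apply (6) there to both fits, using the bound on $\operatorname{osc}(B^*)$ for $g^{(p)}$. This gives

$$\|g^{(i)}-g^{(i+1)}\|_\infty\le C(h_i+h_{i+1})/\sqrt{\tau_i}.$$

On $[a_i,a_{i+1})$, write

$$X-g^{(p)}=(X-g^{(i)})+\sum_{l=i}^{p-1}(g^{(l)}-g^{(l+1)}).$$

By (7), the term with index $l$ appears on at most $CK\tau_l$ sites in total. The norm of $X-g^{(p)}$ on $[a_1,a_p+\tau_p]$ is therefore at most

$$C\sqrt K\sum_ih_i\le CK\Big(\sum_iV_i^*\Big)^{1/2}.$$

Each site $j<a_1$ of $G$ contributes at most one to the squared error, and its edge $[j,j+1]$ is not foldable.

Repeat the construction from the right end of $G$, with the same $B^*$ and $g^{(p)}$. Let $\mathcal A_G$ consist of all the excursions used. Each of the two sequences covers a site at most three times, and $B^*$ adds at most one. ∎

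#### Step 6: Conclusion

Set $K=\lceil16C_1\varepsilon^{-2}\log n\rceil$. We partition $[1,n]$ by cutting two sets of edges.

First cut every $K$-th marked edge. By Lemma 3(b), the expected number of these cuts is at most $n\bar I/(4C_1\log n)$.

Next consider all excursions in $[1,n]$ with $V^*>1$. Repeatedly take one with the leftmost right endpoint among those not yet cut by this procedure, and cut its last edge. The excursions taken are edge-disjoint, and each is of one of three kinds.

- It has $V_1\le5$. Then its value of $v$ is one.
- It contains a burst.
- It has $V_1>5$ and contains no burst. Its $V_1$ is the sum of $V_1$ over the 1-excursions it contains, so their values of $v$ sum to at least one.

Apply Lemma 5 to the excursions of the first kind together with the 1-excursions inside those of the third kind. This family covers each site at most five times. Apply Lemma 6 to the second kind. The expected number of these cuts is at most $Cnm+Cn\sqrt{m\bar I}$.

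Every resulting piece $G$ has at most $K$ marks, and every excursion inside it has $V^*=v\le1$. Apply Lemma 7 to each piece, Lemma 5 to $\bigcup_G\mathcal A_G$, and Lemma 3(a) to $\sum_GR(G)$. This yields

$$\mathrm E\sum_G\operatorname{osc}(G)\le CK^2nm+\frac{2n\bar I}{\kappa}.$$

Adding $\log n$ for each piece, we obtain

$$\mathrm E\,\Phi_n\le\log n+Cnm\log^2n+C\log n\,\sqrt{nm\cdot n\bar I}+\frac{n\bar I}{4C_1}+\frac{2n\bar I}\kappa .$$

By Lemma 2 and $\kappa\ge8C_1$, each of the last two terms is at most $\mathrm E\,\Phi_n/4$. Lemma 2 also bounds the square-root term by $\mathrm E\,\Phi_n/4+Cnm\log^2n$. Since $\mathrm E\,\Phi_n$ is finite, rearranging proves the theorem. ∎

### 4.2 Proof of Theorem 1

The bound for $\hat X^n$ follows from Lemma 1 and Theorem 2.

For the second assertion, let $g$ attain $\Phi_n$ with $p$ pieces. Treating separately the pairs $(i,i+2)$ that lie in one piece and those that cross a cut gives

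$$V_1[1,n]\le4\|X^n-g\|^2+2p\le4\Phi_n.\tag{8}$$

Under the additional hypothesis, it follows that $\mathrm E\sum_{i<n}(X_{i+1}-X_i)^2\le8\,\mathrm E\,\Phi_n$.

Define $g_i'=g_i$ for odd $i$ and $g_i'=g_{i-1}$ for even $i$. Then $N_J(g')<p$ and

$$\|X^n-g'\|^2\le3\|X^n-g\|^2+2\sum_{i<n}(X_{i+1}-X_i)^2 .$$

Apply Lemma 1 with $g'$, and then Theorem 2. ∎

### 4.3 Proof of Corollary 1

The first inequality holds because additional observations cannot increase the MMSE.

For the second, let $Z,Z'$ be i.i.d. in $[\gamma,1]$, let $\bar Q=\mathrm E\,Q_Z$, and let $d_H$ denote Hellinger distance. By the triangle inequality and (1),

$$I(Z;ZW_1)\ge \mathrm E\,d_H^2(Q_Z,\bar Q)\ge\tfrac14\mathrm E\,d_H^2(Q_Z,Q_{Z'})\ge c\operatorname{Var}Z .$$

Apply this conditionally to each term of $I(X^N;Y^N)=\sum_iI(X_i;Y_i|Y_1^{i-1})$. This gives $\bar I\ge c\,\mathrm E\operatorname{Var}(X_0|Y_{-\infty}^{-1})$.

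Lemma 2 and Theorem 2 give $\bar I\le C(m\log^2n+n^{-1}\log n)$ for every $n\ge3$. Take $n=\lceil3/m\rceil$ if $m>0$, and let $n\to\infty$ if $m=0$.

Finally, if $m=0$, then (8) and Theorem 2 give $(n-2)\,\mathrm E(X_2-X_0)^2\le C\log n$ for all $n$. So $X_2=X_0$ almost surely. The converse follows from the law of large numbers. ∎

### 4.4 Proof of Theorem 3

We build a source whose long constant stretches are separated by short random words. The levels on the two sides of a word determine the word. The Bayes estimator can therefore read it off and use it to locate the transition, while an estimator that does not know the source sees only fresh random symbols.

In this subsection constants may depend on $A$, and $n$ is large.

**The source.** Put

$$r=\log^An,\quad\Delta=\lceil\log^{2A+11}n\rceil,\quad\ell=\Big\lfloor\frac{\log n}{10\log\Delta}\Big\rfloor,\quad L=\frac{\ell}{\log\Delta},\quad q=\frac{rL}n .$$

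Then $L$ is of order $\log n/(\log\log n)^2$.

Erdős and Sachs [15] showed that for all $\Delta,h\ge3$ there is a $\Delta$-regular simple graph with girth at least $h$ and at most $\Delta^h$ vertices. Take such a graph with $h=2\ell+3$. It has $M\le n^{1/4}$ vertices, and any two vertices are joined by at most one path of length at most $\ell+1$.

The hidden states are the pairs $(a,0)$ and $(a,1)$, where $a$ is a vertex. With $a'$ denoting a uniformly chosen neighbor of $a$, the transitions are as follows.

- From $(a,0)$, move to $(a',1)$ with probability $q$, and otherwise stay.
- From $(a,1)$, move to $(a',0)$ with probability $1/L$, and otherwise to $(a',1)$.

This chain is reversible, with stationary weights proportional to $1$ on $(a,0)$ and $qL$ on $(a,1)$. Maximal runs with second coordinate 0 are called *rests*, and those with second coordinate 1 are called *flights*.

We choose $f$ at random. Let $\theta=(1-\gamma)/3$. The levels $f(a,0)$ are a uniformly random ordering of $M$ equally spaced points spanning $[\gamma,\gamma+\theta]$. Independently, the labels $f(a,1)$ are i.i.d. uniform on $\{1-\theta,1\}$. Expectations below include the choice of $f$.

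**Regular paths.** Let $T$ be the number of flight sites in $[1,n]$. Then $\mathrm E\,T=rL^2/(1+qL)$. Moreover, $T$ is stochastically dominated by a sum of $1+\mathrm{Bin}(n,q)$ independent geometric variables of mean $L$. Hence $\mathrm E\,T^2\le Cr^2L^4$. The vertex moves at most $2T$ times, following a simple random walk that is independent of the second coordinates.

Call the path on $[1,n]$ *regular* if:

1. it begins and ends with a rest, and every rest has at least $n^{0.9}$ sites;
2. every flight has at most $\ell$ sites;
3. the walk of the vertex is self-avoiding.

The first condition fails with probability at most $2qL+(nq+2)qn^{0.9}$. The second fails with probability at most $(nq+1)e^{-\ell/L}=(nq+1)/\Delta$. Two different steps of the walk are at the same vertex with probability at most $1/\Delta$, so the third fails with probability at most $4\,\mathrm E\,T^2/\Delta$. Altogether,

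$$\rho:=\mathrm P(\text{not regular})\le C\log^{-7}n .$$

**The error of a fixed estimator.** Reveal the hidden path and the rest levels. On a regular path, the values at flight sites are independent fair bits, and each affects only one observation. Each has expected posterior variance at least $c$. Thus

$$\mathrm E\|\check X^n-X^n\|^2\ge c\,\mathrm E[T;\text{regular}]\ge c\big(\mathrm E\,T-\sqrt{\rho\,\mathrm E\,T^2}\big)\ge c'rL^2.\tag{9}$$

**The Bayes error.** We show that

$$\mathrm E[n\cdot\mathrm{mmse}_n]\le Cr.\tag{10}$$

Given $f$, let $\mathcal C$ be the set of signals of regular paths. Such a signal is determined by the vertices and starting sites of its at most $n^{0.1}$ rests. So $\log|\mathcal C|\le Cn^{0.1}\log n$.

Let $\tilde X$ maximize the likelihood over $\mathcal C$. If the true signal is $x\in\mathcal C$, then (1) gives $\mathrm P(\tilde X=x'|f,x)\le e^{-\|x-x'\|^2/4}$. By Jensen's inequality,

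$$\mathrm E\big[\|\tilde X-x\|^2\,\big|\,f,x\big]\le8\log\sum_{x'\in\mathcal C}e^{-\|x-x'\|^2/8}.\tag{11}$$

The terms with $\|x-x'\|^2>n^{0.2}$ sum to at most one. Distinct values of $f$ differ by at least $\theta n^{-1/4}$, so every other $x'$ differs from $x$ at $O(n^{0.7})$ sites. Such an $x'$ has the same rest levels in the same order. By the girth condition it also has the same flight words.

Hence $x'$ is obtained by sliding each flight $\beta$ of $x$ by some $j_\beta=O(n^{0.7})$. The affected regions are disjoint, so $\|x-x'\|^2=\sum_\beta d_\beta(j_\beta)$. Here $d_\beta(j)$ is the squared distance between the flight word, extended on both sides by its two rest levels, and its translate by $j$. The right side of (11) is therefore at most

$$8\log2+8\sum_\beta\log(1+Z_\beta),\qquad Z_\beta=\sum_{j\neq0}e^{-d_\beta(j)/8}.$$

Fix a regular path and a flight of $k$ sites whose adjacent levels differ by $\delta>0$.

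- If $0<|j|\le k/2$, then $d_\beta(j)/\theta^2$ is at least the number of unequal label pairs at lag $|j|$. This number has law $\mathrm{Bin}(k-|j|,1/2)$.
- If $|j|>k/2$, then at least $k/2$ flight sites face rest sites, and $d_\beta(j)\ge\theta^2k/2+\delta^2(|j|-k)_+$.

So the average of $Z_\beta$ over the labels is at most $Ce^{-ck}\delta^{-2}$. The two levels form a uniformly random pair of distinct grid points, which gives $\mathrm E\,\delta^{-1/2}\le C$. Using Jensen's inequality and $\log(1+z)\le4z^{1/4}$, we get

$$\mathrm E[\log(1+Z_\beta)\,|\,\text{path}]\le Ce^{-c'k}.$$

For each $k$, the expected number of flights of length $k$ that start in $[1,n]$ is at most $nq/L=r$. Summing over $k$ yields

$$\mathrm E[\|\tilde X-X^n\|^2;\text{regular}]\le Cr .$$

To handle irregular paths, draw a conditionally independent copy of the hidden path given $(f,Y^n)$, and let $X'$ be its signal. Then $2\,\mathrm E[n\cdot\mathrm{mmse}_n]=\mathrm E\|X^n-X'\|^2$. When both paths are regular, compare both signals with $\tilde X$. Otherwise compare them with $\hat X^n$ and use Cauchy–Schwarz. This gives

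$$\mathrm E\|X^n-X'\|^2\le Cr+4\sqrt{2\rho}\,\big(\mathrm E\|\hat X^n-X^n\|^4\big)^{1/2}.$$

Since $\Phi_n\le(2T+1)\log n$, Lemma 1 bounds the last term by $C\sqrt\rho\,rL^2\log n\le Cr$. This proves (10).

By (9) and (10), some realization of $f$ satisfies

$$\mathrm E\big[\|\check X^n-X^n\|^2\,\big|\,f\big]\ge cL^2(n\cdot\mathrm{mmse}_n+r).$$

Dividing by $n$ proves the theorem. ∎

## 5 Conclusion

For one-dimensional reversible sources of bounded dynamic range, the single-look Bayes error is governed, up to logarithmic factors, by piecewise constant approximation of the even and odd samples. As a result, jump-penalized BD-QMAP comes within a factor $O(\log^2n)$ of the Bayes error, plus $O(\log n/n)$, without knowing the source. No source-independent despeckler achieves a smaller exponent.

A factor $(\log\log n)^4$ remains between Theorems 1 and 3, and we have not optimized the dependence on the dynamic range. The results do not cover two-dimensional fields or BD-QMAP with general learned weights.

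## References

[1] A. Zafari and S. Jalali, "Bayesian despeckling of structured sources," arXiv:2501.11860, 2025.

[2] W. Zhou and S. Jalali, "Denoising of structured random processes," arXiv:1901.05937, 2019.

[3] R. Malekian, H. Xing, and A. Maleki, "Is speckle noise more challenging to mitigate than additive noise?" arXiv:2409.16585, 2024.

[4] S. Jana, "Minimax theory of likelihood-based deep learning for speckle regression," arXiv:2607.14064, 2026.

[5] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[6] L. Boysen, A. Kempe, V. Liebscher, A. Munk, and O. Wittich, "Consistencies and rates of convergence of jump-penalized least squares estimators," *Ann. Statist.*, vol. 37, 2009.

[7] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

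[8] K. Sivaramakrishnan and T. Weissman, "Universal denoising of discrete-time continuous-amplitude signals," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] I. Kaddouri and M. Ndaoud, "Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models," arXiv:2610.09123, 2026.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[12] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[13] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[14] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, "Phase transitions and reflection positivity. I," *Commun. Math. Phys.*, vol. 62, 1978.

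[15] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.
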